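# A Short Validity Proof for Bonferroni-Free Sequential Elimination with a Corrected Warm-Up

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the main theorem of Wang, Wan, and Chen (2023), which states that two sequential elimination procedures attain a probability of correct selection (PCS) of at least $1-\alpha$. The theorem is false as published, because the warm-up factor in its test statistics is not a probability density. With enough systems and a long enough warm-up, the PCS can be arbitrarily close to zero. We give a short proof that the full conclusion holds once this factor is replaced by any positive density. The proof covers both procedures, with known or unknown variances, and uses only the strong law of large numbers and one change of measure. It assumes independent normal systems with distinct means, a best system that leads by the indifference-zone parameter if one is specified, and a parameter space whose variances are bounded away from zero. Under the same assumptions, we also give a threshold that makes the published statistics valid.

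**Keywords:** ranking and selection • generalized likelihood ratio statistics • probability of correct selection

## 1. Introduction

In ranking and selection (R&S), one samples from $K$ systems in order to identify the one with the largest mean. A fixed-precision procedure must do so with a prescribed probability $1-\alpha$. Many such procedures divide $\alpha$ among $K-1$ pairwise comparisons (Kim and Nelson 2001, Fan et al. 2016), although this Bonferroni correction can be avoided when an indifference zone is given (Frazier 2014).

Wang, Wan, and Chen (2023), hereafter WWC, proposed two procedures that eliminate a system when a generalized likelihood ratio falls below $\alpha$, with or without an indifference zone. Their main result is that both have $PCS\ge1-\alpha$ (WWC Theorem 4 for known variances and Theorem 8 for unknown variances). Its proof combines a martingale inequality with a termination theorem and a comparison theorem, both deferred to an online appendix.

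**That result is false as stated, so we do not prove it in its published form.** We establish the following for independent normal systems, under Assumptions 1–3 of Section 3.

1. **A short proof of the corrected theorem.** If the warm-up factor is a probability density, both procedures terminate almost surely and have $PCS\ge1-\alpha$ (Theorems 1 and 2). One argument covers both statistics and both variance settings. It needs neither WWC's compactness assumption nor their summability condition on Kullback–Leibler (KL) divergences.

2. **A guarantee for the published statistics.** These become valid under a smaller threshold, which for known variances is determined by a $\chi^2_{K+2}$ quantile (Corollary 1).

3. **Counterexamples to the published theorem.** For every $\alpha$, both published procedures can have a PCS near zero. With known variances and $K\ge4$, the first procedure fails for every positive warm-up length when $\alpha$ is small enough (Theorem 3).

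The tools come from sequential analysis. Likelihood ratios with delayed estimators are due to Robbins and Siegmund (1974) and were extended to several hypotheses by Pavlov (1991). Their error bound follows from the likelihood ratio identity of Wald (1945), as explained by Tartakovsky (2024), or from the martingale argument used by Wasserman et al. (2020) and WWC. We claim no novelty for that step. Bibaut et al. (2022, Section 7.3) calibrate a threshold by averaging a conditional bound over the warm-up data, as we do in Corollary 1. De Heide (2026) explains why testing the hypotheses "system $i$ is best" needs no correction across $i$, and how multiplicity can reappear within the one true hypothesis. Theorem 3 exhibits that effect.

The simplification lies mainly in the termination proof. Tartakovsky (2024) assumes rates in the strong law in order to control moments of stopping times. Wang and Ramdas (2023, Proposition 3.3) find the growth rate of a closed-form statistic for one normal sample. Termination needs neither a rate nor a closed form. We use twice the principle of Wald (1949) that near-maximizers of a likelihood are consistent, and prove the version we need directly. Our comparisons with WWC refer to their main text; we did not have access to their online appendix.

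Section 2 defines the procedures, Section 3 proves the corrected theorem, and Section 4 treats the published version. Section 5 lists what remains open.

## 2. Problem Statement and Methodology Overview

### 2.1. Problem Setup

Let $K\ge2$ and $[K]=\{1,\dots,K\}$. Write $g(\cdot\mid\theta_j)$ for the normal density with parameter $\theta_j=(\mu_j,\sigma_j^2)$. The true vector $\theta^\star=(\theta_1^\star,\dots,\theta_K^\star)$ lies in a given set $\Theta\subseteq(\mathbb R\times(0,\infty))^K$. Known variances correspond to a set $\Theta$ whose variance coordinates are fixed.

Let $\delta\ge0$ be the indifference-zone parameter, with $\delta=0$ if none is specified. Define

$$\Theta_{i,j}=\{\theta\in\Theta:\mu_i\ge\mu_j+\delta\},\qquad \Theta_i=\bigcap_{j\ne i}\Theta_{i,j},$$

where the inequality is strict when $\delta=0$.

### 2.2. Two Concrete Procedures

Iteration $n$ collects one observation $X_{j,n}$ from each system $j$ in the surviving set $\mathcal S_n$, starting from $\mathcal S_1=[K]$. The first $n_0\ge0$ iterations form a warm-up without elimination. Set

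$$L_n(\theta)=\prod_{m=1}^n\prod_{j\in\mathcal S_m}g(X_{j,m}\mid\theta_j),\qquad \pi_n=w\prod_{m=n_0+1}^n\prod_{j\in\mathcal S_m}g(X_{j,m}\mid\widehat\theta_{j,m-1}). \tag{1}$$

The *warm-up factor* $w$ is a positive, finite, measurable function of the $Kn_0$ warm-up observations. If $n_0=0$, we take $w=L_0=1$ and fix any $\widehat\theta_0\in\Theta$.

WWC define $\widehat\theta_m$ as a maximizer of $L_m$ over $\Theta$, but compute it from sample means and, if the variances are unknown, sample variances. Our results hold under either convention. Under the first, we assume that a measurable maximizer exists, as it does for compact $\Theta$. Under the second, unknown variances require $n_0\ge2$.

For $n>n_0$, the two test statistics are

$$\Lambda^{(1)}_{i,n}=\frac{\sup_{\Theta_i}L_n}{\pi_n},\qquad \Lambda^{(2)}_{i,n}=\min_{j\ne i}\frac{\sup_{\Theta_{i,j}}L_n}{\pi_n},$$

with $\sup\emptyset=0$. Given a threshold $\mathcal B>0$, Procedure $k\in\{1,2\}$ eliminates every surviving system $i$ with $\Lambda^{(k)}_{i,n}<\mathcal B$. It terminates when at most one system remains. As in WWC, the PCS is the probability that it terminates without having eliminated the best system. The *published procedures* use

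$$w=L_{n_0}(\widehat\theta_{n_0}),\qquad\mathcal B=\alpha. \tag{2}$$

The validity proof uses only one property of the statistics, which is immediate from $\Theta_i\subseteq\Theta_{i,j}$:

$$\sup_{\Theta_i}L_n\ \le\ \pi_n\Lambda^{(k)}_{i,n}\ \le\ \sup_{\Theta_{i,j}}L_n,\qquad j\ne i,\quad k=1,2. \tag{3}$$

## 3. Setting of a General Warm-Up Factor

We label the best system as system 1 and impose three assumptions.

**Assumption 1.** *The true means are distinct, and $\theta^\star\in\Theta_1$.*

**Assumption 2.** *The variables $X_{j,m}$, $j\in[K]$, $m\ge1$, are independent, and $X_{j,m}$ has density $g(\cdot\mid\theta_j^\star)$.*

**Assumption 3.** *The variances occurring in $\Theta$ are bounded below by a positive constant.*

The first two assumptions are those of WWC. The third is automatic when the variances are known and follows from WWC's compactness assumption otherwise.

### 3.1. Finite Termination

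Let $\bar X_{j,n}$ and $s^2_{j,n}$ be the sample mean and sample variance (with divisor $n$) of $X_{j,1},\dots,X_{j,n}$. Expanding the normal density gives

$$-\frac2n\sum_{m=1}^n\log g(X_{j,m}\mid\theta_j)=\log(2\pi\sigma_j^2)+\frac{s_{j,n}^2+(\bar X_{j,n}-\mu_j)^2}{\sigma_j^2}. \tag{4}$$

When $s_{j,n}^2>0$, the right side equals $\log(2\pi e\,s^2_{j,n})+d_{j,n}(\theta_j)$, where

$$d_{j,n}(\theta_j)=\frac{(\bar X_{j,n}-\mu_j)^2}{\sigma_j^2}+h\Big(\frac{s_{j,n}^2}{\sigma_j^2}\Big),\qquad h(t)=t-1-\log t.$$

The function $h$ is nonnegative, and $h(t)\to0$ if and only if $t\to1$.

**Theorem 1.** *Under Assumptions 1–3, for every warm-up factor $w$ and every $\mathcal B>0$, both procedures terminate with probability one.*

**Proof of Theorem 1.** By the strong law, almost surely $(\bar X_{j,n},s^2_{j,n})\to\theta_j^\star$ for every $j$. Fix such a sample path and suppose that the procedure never terminates. Then $\mathcal S_n$ eventually equals a fixed set $\mathcal S$ with at least two elements.

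The systems outside $\mathcal S$ contribute finitely many factors to $L_n(\theta)$, and these are bounded above on $\Theta$ by Assumption 3. For $j\in\mathcal S$, we have $d_{j,n}(\theta_j^\star)\to0$. Hence (4) gives

$$\frac2n\log\frac{L_n(\theta)}{L_n(\theta^\star)}\le o(1)-\sum_{j\in\mathcal S}d_{j,n}(\theta_j),\qquad\theta\in\Theta,$$

where the $o(1)$ term does not depend on $\theta$. It follows that

$$\theta^{(n)}\in\Theta\ \text{ and }\ L_n(\theta^{(n)})\ge e^{o(n)}L_n(\theta^\star)\quad\Longrightarrow\quad\theta^{(n)}_j\to\theta_j^\star\ \text{ for all }j\in\mathcal S. \tag{5}$$

Indeed, the hypothesis forces $d_{j,n}(\theta_j^{(n)})\to0$, so the variance coordinate converges, and then so does the mean.

*First use of (5).* For $j\in\mathcal S$, we have $\widehat\theta_{j,n}\to\theta_j^\star$. This follows from (5) for the maximizer over $\Theta$ and is immediate for sample moments. Therefore $\log g(x\mid\widehat\theta_{j,m-1})-\log g(x\mid\theta_j^\star)$ is a quadratic in $x$ whose coefficients tend to zero. Its absolute value is thus at most $\varepsilon_m(1+x^2)$, with $\varepsilon_m\to0$. Because $\sum_{m\le n}(1+X_{j,m}^2)=O(n)$, summing over $m$ yields

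$$\pi_n=e^{o(n)}L_n(\theta^\star). \tag{6}$$

The warm-up and the eliminated systems contribute only a constant factor here.

*Second use of (5).* Take distinct $i,j\in\mathcal S$. System $i$ is never eliminated, so (3) provides points $\theta^{(n)}\in\Theta_{i,j}$ with $L_n(\theta^{(n)})\ge\mathcal B\pi_n/2$. By (6) and (5), their $i$th and $j$th coordinates converge to the true values. Hence $\mu_i^\star\ge\mu_j^\star$. Exchanging $i$ and $j$ gives $\mu_i^\star=\mu_j^\star$, which contradicts Assumption 1. □

### 3.2. Statistical Validity

Put $W=w/L_{n_0}(\theta^\star)$. Then $\mathbb E[W]=\int w$, the integral being over all values of the warm-up observations.

**Theorem 2.** *Under Assumptions 1–3, both procedures satisfy*

$$1-PCS=\mathrm P(\text{system 1 is ever eliminated})\le\mathbb E\big[\min\{1,\mathcal BW\}\big]\le\mathcal B\int w.$$

*In particular, if $w$ is a probability density and $\mathcal B=\alpha$, then $PCS\ge1-\alpha$, and with probability at least $1-\alpha$ the best system belongs to every $\mathcal S_n$.*

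**Proof of Theorem 2.** The equality follows from Theorem 1. Let $\tau$ be the iteration at which system 1 is eliminated, with $\tau=\infty$ if this never happens.

Condition on the warm-up data and call the conditional law $\mathrm P'$. Let $\mathrm Q$ be the law of the same procedure when each later observation $X_{j,m}$ is instead drawn from $g(\cdot\mid\widehat\theta_{j,m-1})$. For each of the finitely many possible sequences of surviving sets, the data of iterations $n_0+1,\dots,n$ have density $L_n(\theta^\star)/L_{n_0}(\theta^\star)$ under $\mathrm P'$ and $\pi_n/w$ under $\mathrm Q$.

On $\{\tau=n\}$, (3) and $\theta^\star\in\Theta_1$ give $L_n(\theta^\star)<\mathcal B\pi_n$. The first density is then at most $\mathcal BW$ times the second, so

$$\mathrm P'(\tau<\infty)=\sum_n\mathrm P'(\tau=n)\le\mathcal BW\sum_n\mathrm Q(\tau=n)\le\mathcal BW.$$

Averaging over the warm-up data completes the proof. □

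This finishes the proof of the corrected theorem. Three ways to obtain $\int w=1$ are the following.

- Take $n_0=0$. The published procedures are then covered without change.
- Take $w=\prod_{m\le n_0}\prod_j g(X_{j,m}\mid\widetilde\theta_{j,m-1})$, where $\widetilde\theta_0\in\Theta$ is fixed and $\widetilde\theta_{m-1}\in\Theta$ depends only on iterations before $m$.
- For compact $\Theta$, divide $\max_\Theta L_{n_0}$ by its integral, which is finite. This is the normalized maximum likelihood of Shtarkov (1987).

Theorem 2 concerns the exact suprema. It does not cover the approximate maximization in WWC's Section 4.1.2, which can make the statistic smaller.

## 4. Setting of the Published Warm-Up Factor

WWC's proof of their Theorem 4 asserts that $\pi_n/L_n(\theta^\star)$ has mean one because its factors are densities. However, the factor $w$ in (2) is evaluated on the data used to fit it, and the mean is actually $\int w$. For $n_0\ge1$, this integral exceeds one whenever $\Theta$ has two points, since $w$ then dominates two different densities. With sample means and known variances, $2\log W$ is $\chi^2_K$, and the integral is infinite.

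### 4.1. Statistical Validity with a Smaller Threshold

Define a random variable $T$ as follows. For known variances and $n_0\ge1$, let $T\sim\chi^2_K$. For unknown variances and $n_0\ge2$, let

$$T=V_0+n_0\sum_{j=1}^Kh(V_j/n_0),$$

where $V_0\sim\chi^2_K$ and $V_1,\dots,V_K\sim\chi^2_{n_0-1}$ are independent. Let $q$ be the $1-\alpha$ quantile of $T+V$, where $V\sim\chi_2^2$ is independent of $T$. For known variances, $q$ is simply the $1-\alpha$ quantile of $\chi^2_{K+2}$.

**Corollary 1.** *Under Assumptions 1–3, with $n_0$ as above, $w=L_{n_0}(\widehat\theta_{n_0})$, and $\mathcal B=e^{-q/2}$, both procedures have $PCS\ge1-\alpha$.*

**Proof of Corollary 1.** By (4), $2\log W$ is at most $\sum_jn_0(\bar X_{j,n_0}-\mu_j^\star)^2/\sigma_j^{\star2}$ for known variances and at most $n_0\sum_jd_{j,n_0}(\theta_j^\star)$ for unknown variances. Each bound is distributed as the corresponding $T$. Since $\min\{1,e^{(t-q)/2}\}=\mathrm P(V>q-t)$, Theorem 2 gives $1-PCS\le\mathrm P(T+V>q)=\alpha$. □

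### 4.2. Counterexamples

Call an instance *admissible* if it satisfies all of WWC's assumptions (their Assumptions 1–4 for known variances and 5–8 for unknown variances). Beyond our Assumptions 1 and 2, these require that $\Theta$ be compact and that the expected $r$th powers of the KL divergences between $\theta^\star$ and $\widehat\theta_m$ be summable for some $r\ge1$. In this last condition, we take $\widehat\theta_m$ to be the maximizer over $\Theta$ based on $m$ observations of every system.

**Theorem 3.** *Fix $\delta\ge0$ and consider the published procedures (2).*

*(a) Let $\alpha,\varepsilon\in(0,1)$, and let the variances be known or unknown. For some $K$ and $n_0$, there is an admissible instance on which both procedures have $PCS<\varepsilon$.*

*(b) Let the variances be known, and fix $n_0\ge1$ and $K\ge4$. For every sufficiently small $\alpha$, there is an admissible instance on which Procedure 1 has $PCS<1-\alpha$.*

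**Proof of Theorem 3.** Take $\Theta=([-M,M]\times I)^K$ with $M>\delta$, where $I=\{1\}$ for known variances and $I=[1/2,2]$ otherwise. Let all true variances be one, and let

$$\mu^\circ=(\delta,0,\dots,0),\qquad\mu_j^\star=\mu_j^\circ-(j-1)\eta,$$

with $\eta>0$ small enough that $\theta^\star\in\Theta$.

These instances are admissible; only summability needs checking. The maximizer over $\Theta$ is obtained by clipping the sample mean to $[-M,M]$ and then clipping the mean squared deviation from that value to $I$. Thus

$$|\widehat\mu_{j,m}-\mu_j^\star|\le|\bar X_{j,m}-\mu_j^\star|,\qquad|\widehat\sigma^2_{j,m}-1|\le|s^2_{j,m}-1|+(\bar X_{j,m}-\mu^\star_j)^2,$$

and so $\mathbb E\|\widehat\theta_m-\theta^\star\|^4=O(m^{-2})$. On $\Theta$, the KL divergence is at most a constant times the squared distance. The condition therefore holds with $r=2$.

Put $n=n_0+1$, and let $F$ be the event that system 1 is eliminated at iteration $n$. Then $PCS\le1-\mathrm P(F)$. Since $F$ is a fixed set of values of the first $Kn$ observations, its probability is continuous in $\eta$. It suffices to prove strict lower bounds on $\mathrm P(F)$ at $\eta=0$, which we now assume.

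Let $\bar\theta_m$ be the vector of sample means, paired with sample variances or with the known variances as appropriate. On the event $G=\{\bar\theta_{n_0}\in\Theta\}$, the two conventions for $\widehat\theta_{n_0}$ agree, and $\pi_n=L_n(\bar\theta_{n_0})$. Write $\bar X_n=(\bar X_{1,n},\dots,\bar X_{K,n})$ and

$$Z=\sqrt n(\bar X_n-\mu^\circ),\qquad u=\sqrt n(\mu-\mu^\circ),\qquad D=\max_{j\in[K]}Z_j-Z_1.$$

The vector $Z$ is standard normal. If $\theta\in\Theta_{1,j}$, then $u_1\ge u_j$, and hence

$$\|Z-u\|^2\ge\tfrac12\max\{Z_j-Z_1,0\}^2. \tag{7}$$

*Part (a).* All variances in $\Theta$ are at most 2, so (4) gives $L_n(\theta)\le L_n(\bar\theta_n)e^{-\|Z-u\|^2/4}$ on $\Theta$. By (3) and (7), on $G$,

$$\Lambda^{(k)}_{1,n}\le\rho\,e^{-D^2/8},\qquad\rho=\frac{L_n(\bar\theta_n)}{L_n(\bar\theta_{n_0})}\le\prod_{j=1}^K\frac{g(X_{j,n}\mid\bar\theta_{j,n})}{g(X_{j,n}\mid\bar\theta_{j,n_0})}.$$

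The last inequality holds because $\bar\theta_{n_0}$ maximizes $L_{n_0}$.

As $K\to\infty$, $D\to\infty$ in probability. Fix $K$ such that $\mathrm P(2e^{-D^2/8}<\alpha)>1-\varepsilon/2$. Now let $n_0\to\infty$. Both estimates converge to $\theta^\star$, so the product tends to one in probability and $\mathrm P(G)\to1$. For large $n_0$, we have $\mathrm P(G\cap\{\rho\le2\})>1-\varepsilon/2$, and therefore $\mathrm P(F)>1-\varepsilon$.

*Part (b).* With known variances, (4) gives, on $G$,

$$-2\log\frac{L_n(\theta)}{\pi_n}=\|Z-u\|^2-R,\qquad R=n\|\bar X_n-\bar X_{n_0}\|^2. \tag{8}$$

The normal vector $\bar X_n-\bar X_{n_0}$ is uncorrelated with $\bar X_n$, and its coordinates are independent with mean zero and variance $1/(nn_0)$. Hence $R$ is independent of $Z$, and $n_0R\sim\chi^2_K$.

Let $Y_j=Z_j-K^{-1}\sum_lZ_l$ and $A=\{Y_j>0\text{ for all }j\ge2\}$. The event $A$ has positive probability and depends only on the direction of $Y$. It is therefore independent of $\|Y\|^2\sim\chi^2_{K-1}$. On $A$, every $\theta\in\Theta_1$ satisfies $\langle Y,u\rangle=\sum_{j\ge2}Y_j(u_j-u_1)\le0$, so

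$$\|Y\|\,\|Z-u\|\ge\langle Y,Z-u\rangle\ge\langle Y,Z\rangle=\|Y\|^2.$$

By (8), $-2\log\Lambda^{(1)}_{1,n}\ge\|Y\|^2-R$ on $A\cap G$. With $t=2\log(1/\alpha)+1$, we obtain

$$\mathrm P(F)\ge\mathrm P(A)\,\mathrm P(R\le1)\,\mathrm P(\chi^2_{K-1}>t)-\mathrm P(G^c).$$

For $K\ge4$,

$$\mathrm P(\chi^2_{K-1}>t)\ge\mathrm P(\chi_3^2>t)\ge\sqrt{2t/\pi}\;e^{-t/2}=\alpha\sqrt{2t/(\pi e)}.$$

The product term thus exceeds $2\alpha$ for all sufficiently small $\alpha$, and it does not depend on $M$. Choosing $M$ so large that $\mathrm P(G^c)<\alpha$ gives $\mathrm P(F)>\alpha$. □

For a numerical instance, take known variances, $\alpha=0.05$, $K=500$, and $n_0=1{,}000$. By (3), (7), and (8), both statistics satisfy $-2\log\Lambda^{(k)}_{1,n}\ge D^2/2-R$ on $G$. The independent events

$$\{Z_1<-1\},\qquad\Big\{\max_{j\ge2}Z_j>2.7\Big\},\qquad\{R\le0.85\}$$

have probabilities above $0.158$, $0.82$, and $0.99$, the last by Chebyshev's inequality. Together they give $D^2/2-R>5.995>2\log20$. For large $M$ and small $\eta$, both procedures therefore have $PCS<0.88$, against a claimed $0.95$.

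These examples do not conflict with WWC's experiments, which use $n_0\le10$ and, when $K>2$, widely spread means.

## 5. Conclusion

For independent normal systems satisfying Assumptions 1–3, the guarantee claimed by WWC holds once the warm-up factor is a density. Survivors must share the same true mean if sampling continues forever, which forces termination, and one change of measure bounds the error. With the published warm-up factor and threshold, the guarantee is false in general.

Two questions are not settled here: (1) for which particular values of $K$, $n_0$, and $\alpha$ the published procedures remain valid, especially Procedure 2 with a short warm-up; and (2) how the corrections affect expected sample sizes. We make no claim about WWC's efficiency results (their Theorems 5 and 9).
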